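# Limits of Fast Algorithms for Batches of Constrained Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ constrained Linear Inverse Problems (LIPs) that share an operator $\phi$, accessible only through products with $\phi$ and $\phi^\top$. Let the cost be the $\ell_1$ norm. Suppose that the operator norm, the norms of the measurements and the optimal costs are at most one, and that $M\le1/\delta$, where $\delta$ is the tolerance in cost and in squared residual. Up to factors logarithmic in $1/\delta$ and the dimension, the worst-case number of products is $M\delta^{-1/3}$ for deterministic methods and $M^{2/3}\delta^{-1/3}$ for randomized ones. Thus sharing the operator gives a polynomial saving, but only to a method that uses randomness. For the $\ell_\infty$ cost, suitably normalized, even randomized methods need $\Omega(M\delta^{-1/2})$ products. Hence the $O(1/k^2)$ rate of Sheriff, Redel and Mohajerin Esfahani cannot be improved for general costs, even when the work is shared across a batch.

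**Keywords:** linear inverse problems, lower bounds, matrix–vector complexity, sketching.

## 1. Introduction

A linear inverse problem asks for a structured signal that explains a vector of noisy linear measurements. Such problems often come in batches. A sensing device records many signals, and an image is coded patch by patch in one dictionary. The measurements change while the operator stays fixed, so a solver could reuse what it has learned about the operator. This article determines how much that can save.

### 1.1 Problem setup

Given $\phi\in\mathbb R^{n\times N}$, measurements $x_1,\dots,x_M$ and noise levels $\epsilon_1,\dots,\epsilon_M$, consider

$$
c_j^*=\min\{c(f):\ \|x_j-\phi f\|\le\epsilon_j\},\qquad j=1,\dots,M. \tag{1}
$$

A method knows all the data except $\phi$. It has a fixed budget of adaptively chosen *products* $\phi v$ or $\phi^\top w$. All other computation is free and exact.

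### 1.2 Existing methods and bounds

*(i) General costs.* Sheriff, Redel and Mohajerin Esfahani (2025) turn one instance of (1) into a smooth problem, obtain the rate $O(1/k^2)$, and propose the solver FLIPS. Their rate corresponds to $O(M\delta^{-1/2})$ iterations for a batch. Batches are prominent in their work: one of their experiments solves 28561 instances with the same operator.

*(ii) One problem with the $\ell_1$ cost.* Ouyang (2026) minimizes a convex quadratic over the $\ell_1$ ball deterministically at rate $O(1/k^3)$. Loginov et al. (2026) prove a matching deterministic lower bound for quadratics. Extending Guzmán and Nemirovski (2015), they also show that the exponent for smooth convex objectives is three, with or without randomness. Karmarkar, O'Carroll and Sidford (2026) obtain related improvements for matrix games. These results concern a single problem. Their lower bounds do not add up over a batch, because one product can advance many problems.

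*(iii) Randomized methods.* Sketching is an established tool for constrained least squares and the LASSO (Pilanci and Wainwright, 2016; Mai et al., 2023). For one linear system, Braverman et al. (2020) and Dereziński, Epperly and Meyer (2026) show that randomness does not improve the dependence on the condition number.

### 1.3 Contribution

(a) **Deterministic methods cannot share the work.** For normalized $\ell_1$ batches with $M\le1/\delta$, solving the problems one at a time is optimal up to logarithms (Theorem 2.3). This is the main result.

(b) **Randomized methods save a factor $M^{1/3}$.** On the same class, we prove upper and lower bounds that agree up to logarithms (Theorem 2.4).

(c) **The general rate is sharp.** For the $\ell_\infty$ cost, neither randomness nor batching improves the order $\delta^{-1/2}$ per problem (Theorem 2.6).

Section 2 states the results. Section 3 presents the randomized solver, and Section 4 constructs the hard operator for deterministic methods. Section 5 contains the proofs.

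**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The $a$-th standard basis vector is $\mathbf 1_a$, and $u_S$ is the restriction of $u$ to the index set $S$. The constants $C,C_0,c_0,c_1,\delta_0>0$ are absolute, and $C$ may change between occurrences.

## 2. The number of products needed for a batch

### 2.1 The $\ell_1$ cost

**Assumption 2.1 (Admissible batch).** The cost is $c=\|\cdot\|_1$ and $\|\phi\|\le1$. Every problem in (1) is strictly feasible, with $0<\epsilon_j<\|x_j\|\le1$ and $c_j^*\le1$.

**Definition 2.2 (Accuracy).** A vector $f$ is a *$\delta$-solution* of problem $j$ if

$$
c(f)\le c_j^*+\delta\qquad\text{and}\qquad\|x_j-\phi f\|^2\le\epsilon_j^2+\delta .
$$

A method *solves the batch* if it returns a $\delta$-solution for every $j$.

Lower bounds for this criterion also apply to methods that return exactly feasible points, as FLIPS does.

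**Theorem 2.3 (Deterministic methods).** *Let $\delta\le\delta_0$ and $1\le M\le1/\delta$. There are dimensions $n,N\le\delta^{-C}$ in which any deterministic method that solves every admissible batch needs at least*

$$
c_0\,\frac{M\,\delta^{-1/3}}{\log^3(1/\delta)}
$$

*products. In all dimensions, $CM\delta^{-1/3}\log(1/\delta)$ products suffice.*

The upper bound is a direct consequence of Ouyang (2026). Our contribution is the lower bound.

**Theorem 2.4 (Randomized methods).** *Let $\delta\le\delta_0$ and $1\le M\le1/\delta$.*

*(i) Algorithm 1 solves any admissible batch with probability at least $9/10$, using at most $CM^{2/3}\delta^{-1/3}\log^2(N/\delta)$ products.*

*(ii) There are dimensions $n,N\le CM^{2/3}\delta^{-1/3}$ in which any randomized method that solves each admissible batch with probability at least $1/2$ needs at least $c_0M^{2/3}\delta^{-1/3}$ products.*

**Remark 2.5 (A polynomial separation).** Take $\delta=1/M$ and the dimensions of Theorem 2.3. Randomized methods then need $O(M\log^2M)$ products, whereas deterministic methods need $\Omega(M^{4/3}/\log^3M)$.

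### 2.2 The $\ell_\infty$ cost

The smoothness constant of Sheriff et al. (2025) depends on the margin between $\epsilon^2$ and $e(f^*)=\min_\theta\|x-\theta\phi f^*\|^2$, where $f^*$ is optimal. The next result holds with a constant margin.

**Theorem 2.6 (No saving for general costs).** *Let $c=\|\cdot\|_\infty$, $\delta\le\delta_0$ and $M\ge1$. Consider strictly feasible batches with*

$$
\|\phi\|\le C/\sqrt N,\qquad\epsilon_j=c_j^*=1,\qquad2\le\|x_j\|\le3,\qquad e(f_j^*)\le1/100 .
$$

*In suitable dimensions $n,N\le CM\delta^{-1/2}$, any randomized method that solves each such batch with probability at least $1/2$ needs at least $c_0M\delta^{-1/2}$ products.*

On these instances, their smoothness constant with $\bar\epsilon=1/2$ and $\widehat\eta=2$ is $O(1/N)$. The unit ball has squared diameter $4N$. Their bound therefore reads $O(1/k^2)$ with an absolute constant, and Theorem 2.6 matches it.

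**Remark 2.7 (Scope).** These are worst-case bounds on products. They make no claim about running time or about a particular operator such as the cosine transform. No uniform margin is imposed in the two $\ell_1$ theorems.

## 3. A solver that shares one sketch

The solver sketches $\phi$ once and builds the sketch into the prox-function of Nesterov's (2005) accelerated method. Using a sketch for curvature while keeping exact gradients is the idea of Pilanci and Wainwright (2016). The outer search over radii follows van den Berg and Friedlander (2008).

With $C_0$ the constant in (6) below, put

$$
s=\lceil M^{2/3}\delta^{-1/3}\rceil,\qquad\gamma=10C_0\sqrt{2\ln(3N)/s},\qquad\beta=\gamma^2\ln(3N),\qquad\varrho=1+1/\ln(3N).
$$

**Algorithm 1.** Draw an $s\times n$ standard Gaussian matrix $G$, and compute $H=s^{-1/2}G\phi$ with $s$ products. For each problem $(x,\epsilon)$, let $q(f)=\|x-\phi f\|^2$. Return $0$ if $q(0)\le\epsilon^2+\delta$. Otherwise start from the interval $[0,1]$ and repeat the following steps.

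1. Let $\tau$ be the midpoint of the interval and set $f=0$.
2. Update $f$ by $\lceil\log_2(1/\delta)\rceil$ runs of length $17$, followed by one run of length $\lceil100\sqrt{1+\beta/\delta}\rceil$. A run from $f_0$ applies Nesterov's method to $q$ on $\{\|f\|_1\le\tau\}$ with prox-function
$$d(f)=\tfrac12\|H(f-f_0)\|^2+\tfrac12\mathrm e^2\beta\|f-f_0\|_\varrho^2 .$$
3. If $q(f)>\epsilon^2+\delta$, keep the right half of the interval. If $q(f)\le\epsilon^2+\delta/3$, keep the left half. Otherwise return $f$.

**Remark 3.1.** The analysis needs only that the columns of $\phi$ have norm at most one. Its success event does not depend on the measurements, so the problems may arrive one at a time.

## 4. A hard operator for deterministic methods

The classical hard quadratic is a chain that is revealed one link per product (Nemirovski, 1992). Placing $M$ chains on disjoint blocks of coordinates does not make the batch harder, because the sum of $M$ queries advances all the chains at once.

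We therefore couple the chains. The coupling cancels most of a query that is spread over many chains, yet leaves every link with constant weight. We first construct the Gram matrix of the hidden part of $\phi$. Section 5.2 turns it into a batch of LIPs.

### 4.1 A projector with sparse replies

Fix $\xi\in(0,1)$. A *group* consists of a set $\mathcal E$ of at most $M$ indices called edges, a subset $S$ of *exposed* edges, and a subspace $U\subset\mathbb R^{\mathcal E}$. Initially $S=\emptyset$ and $U=\{0\}$. Edges may be added between inputs, in which case all earlier vectors are padded with zeros.

The *projector* $W$ of the group is the orthogonal projector onto $U^\perp$. Let $R$ be the space of vectors supported on $S$ and orthogonal to $U$. The group maintains, for all $u\in U$,

$$
|u_e|\le\tfrac12\|u_S\|\quad\text{for }e\notin S, \tag{2}
$$

$$
|u_e|\le3\|u_{S\setminus\{e\}}\|\quad\text{for }e\in S. \tag{3}
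$$

By (2), restriction to $S$ is injective on $U$. Every $y\in\mathbb R^{\mathcal E}$ thus has a unique decomposition

$$
y=r+u+g,\qquad r\in R,\quad u\in U,\quad g_S=0 .
$$

Here $u_S$ is the orthogonal projection of $y_S$ onto the restriction of $U$.

The group processes an input $y$ with $\|y\|\le2$ as follows.

1. Compute $r,u,g$. If $\|g\|_\infty\le\xi$, reply $r$ and stop. Otherwise let $e$ maximize $|g_e|$.
2. If all other entries of $g$ have modulus at most $|g_e|/2$, expose $e$ and return to step 1.
3. Otherwise choose $e'\ne e$ with $|g_{e'}|>|g_e|/2$. Add $g$ to $U$, and expose $e$ and $e'$. While some edge violates (2), expose it. Reply with the vector $r$ from step 1.

**Lemma 4.1 (Sparse replies).** *After each input, the following hold.*

*(i) Conditions (2) and (3) are satisfied, and $W_{ee}\ge1/10$ for every edge.*

*(ii) The reply is supported on exposed edges. It satisfies $\|Wy-r\|\le\sqrt M\xi$ for the current projector and every later one.*

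*(iii) After $t$ inputs, at most $Lt$ edges are exposed, where $L=C\log(2M/\xi)$.*

### 4.2 Growing the chains

Let $\delta$ be small and $M\le\delta^{-2}$. For a small constant $c_1$, set

$$
h=\lceil3\log_2(1/\delta)\rceil,\qquad p=\lfloor(300^2h^2\delta)^{-1/3}\rfloor,\qquad K=(300p^2h^2)^2,
$$

$$
N=MK,\qquad k=\lfloor c_1Mp/h^2\rfloor,\qquad\xi=\delta^4,\qquad\Delta=ph^2/K .
$$

Then $2M\le k<2^h$, $L=O(h)$, $\log N=O(h)$, and

$$
\delta\le\Delta,\qquad\Delta\sqrt K=\frac1{300p},\qquad\sqrt{p\Delta}\le\frac1{300p}. \tag{4}
$$

Split the coordinates into blocks $I_1,\dots,I_M$ of size $K$, with coordinate projectors $D_j$. Mark one *root* and one *spare* coordinate in each block.

Chain $j$ is a list of distinct coordinates of $I_j$, called vertices, that starts at the root. Consecutive vertices are joined by an edge. Until the chain is finished, its last vertex carries a *loose* edge whose far end has not been chosen.

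We answer adaptively chosen orthonormal queries $v_1,\dots,v_k\in\mathbb R^N$. Let $P_i$ project onto the span of the first $i$ queries. Put $\pi_a=P_i\mathbf 1_a$ for a vertex $a$ chosen at query $i$, and $\pi_a=0$ for a root. In terms of the final chains, define

$$
(Ff)_a=\langle\pi_a,f\rangle,\qquad(Tf)_a=f_a-(Ff)_a,\qquad(Bz)_{(a,a')}=z_a-z_{a'},
$$

where $a$ ranges over vertices and $(a,a')$ over edges. Note that $\|B\|\le2$.

The vector $Tv_i$ agrees with $v_i$ on vertices chosen before query $i$, and vanishes on all other vertices. Consequently $BTv_i$ is known as soon as $v_i$ arrives. It has norm at most $2$ and vanishes on edges not yet created.

We keep one open group at each of the levels $0,\dots,h$. Initially all $M$ loose edges are at level $h$. Groups are renewed on a doubling schedule, as in Bentley and Saxe (1980). Query $i$ is handled in four steps.

**A.** Give each open group its part of $BTv_i$ and collect the reply. On each closed group, apply its projector to its part of $BTv_i$. Concatenate the results into a vector $w_i$.

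**B.** Let $2^\nu$ be the largest power of two dividing $i$. Close the groups at levels $0,\dots,\nu$, freezing their projectors, and open empty groups in their place.

**C.** Call an unfinished chain $j$ *due* if its loose edge is exposed, or that edge lies in a group just closed, or $\operatorname{tr}(D_jP_i)>p$, or $i=k$. Treat each due chain as follows.

- Append a vertex drawn uniformly from those $a\in I_j$ that are neither vertices nor the spare and satisfy $\|P_i\mathbf 1_a\|^2\le8p/K$.
- Finish the chain if it now has $p$ vertices, or $\operatorname{tr}(D_jP_i)>p$, or $i=k$.
- Otherwise put its new loose edge in the open group at level $\max\{\nu,\ell-1\}$, where $\ell$ is the level of its previous edge.

**D.** Every edge in the support of $w_i$ now has both ends. Answer with

$$
b_i=(I-P_{i-1})T^\top B^\top w_i+\delta v_i+\sum_{l<i}\langle b_l,v_i\rangle v_l .
$$

At the end, let $W$ be the direct sum of the projectors of all groups, and put $Q_0=T^\top B^\top WBT$.

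**Proposition 4.2 (Consistency).** *Fix any deterministic rule for choosing the queries.*

*(i) Each draw has at least $K/2$ candidates. No group contains two edges of one chain. Some chain finishes only at query $k$.*

*(ii) For some outcome of the draws, $\|F\|^2\le4\Delta$ and there is a symmetric matrix $Q$ with*

$$
Qv_i=b_i\quad(i\le k),\qquad Q_0\preceq Q\preceq Q_0+2\delta I. \tag{5}
$$

## 5. Technical Proofs

### 5.1 Proofs for the construction

**Proof of Lemma 4.1.** (i) Once (3) holds for an edge, it continues to hold. Indeed, $S$ only grows, and each vector added to $U$ vanishes on the current $S$. Step 2 preserves (2), and (2) gives (3) for the edge it exposes.

Consider step 3, and let $S$ and $U$ denote the objects before that step. Take $w=u+tg$ with $u\in U$, so that $w_S=u_S$. If $d,d'\notin S$ and $|g_d|\le2|g_{d'}|$, then (2) gives

$$
|w_d|\le\tfrac12\|w_S\|+2|tg_{d'}|\le\tfrac32\|w_S\|+2|w_{d'}|\le\tfrac52\|w_{S\cup\{d'\}}\| .
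$$

Use $d'=e$ when $d\ne e$, and $d'=e'$ when $d=e$. This proves (3) for every edge exposed in step 3. The loop in that step restores (2).

Conditions (2) and (3) imply $u_e^2\le9(\|u\|^2-u_e^2)$ for all $u\in U$. Hence the projector onto $U$ has diagonal entries at most $9/10$.

(ii) Both $R$ and $U$ only grow, so $Wy=r+Wg$ at all later times. Either $g$ was added to $U$, or $\|g\|\le\sqrt M\xi$.

(iii) At the start of an input, (2) gives $\|g\|_\infty\le3$. Suppose step 2 exposes $e$. Let $u'\in U$ be the least-squares fit to $g$ on $S\cup\{e\}$. Then

$$
\|u'_{S\cup\{e\}}\|^2=g_eu'_e\le\tfrac12|g_e|\,\|u'_S\| .
$$

Thus $\|u'_S\|\le|g_e|/2$, and (2) bounds the unexposed entries of $u'$ by $|g_e|/4$. On unexposed edges the new remainder is $g-u'$. So $\|g\|_\infty$ shrinks to at most $3/4$ of its value, and step 2 occurs $O(\log(2/\xi))$ times per input.

For the loop in step 3 we use a determinant potential, as in online row sampling (Cohen, Musco and Pachocki, 2016). Let the columns of $Y$ form a basis of $U$, and let $Y_S$ consist of its rows in $S$. Put

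$$
\Psi=\ln\det(Y^\top Y)-\ln\det(Y_S^\top Y_S)\ge0 .
$$

This quantity is independent of the basis and is initially zero. Exposing an edge never increases it. By the matrix determinant lemma, exposing an edge that violates (2) decreases it by at least $\ln(5/4)$.

Adding $g$ to $U$ and exposing $e$ multiplies the first determinant by at most $\|g\|^2\le Mg_e^2$. It multiplies the second by exactly $g_e^2$, because $g_S=0$. Hence $\Psi$ increases by at most $\ln M$ per input. Over $t$ inputs, step 3 exposes at most $t(2+\ln M/\ln(5/4))$ edges. ∎

**Proof of Proposition 4.2.** (i) The quantity $\operatorname{tr}(D_jP_i)$ grows by at most one per query. It is therefore at most $p+1$ whenever chain $j$ draws a vertex. At most $K/4$ coordinates then violate the threshold $8p/K$, and at most $p+1\le K/4$ are vertices or the spare.

Suppose a chain leaves a group at level $\ell$. As long as that group remains open, every value of $\nu$ is smaller than $\ell$. The chain therefore stays below level $\ell$ and cannot rejoin the group.

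We now count the draws. Exposures cause at most $(h+1)Lk$ of them. The trace condition and the last query together cause at most $M$.

For the closings, consider a query $i$ with exponent $\nu$, and note that $\nu<h$. Just after query $i-2^\nu$, or initially if this index is zero, levels $0,\dots,\nu$ were empty and the group at level $\nu+1$ was new. Every chain now at a level at most $\nu$ has since been exposed in that group. By Lemma 4.1(iii), there are at most $L2^\nu$ such chains. At most $k/2^\nu$ queries have exponent $\nu$, so closings cause at most $hLk$ draws.

The total is at most $Ch^2k$. Since $\sum_j\operatorname{tr}(D_jP_k)=k$, the number of chains that finish before query $k$ is at most

$$
\frac{Ch^2k}{p-1}+\frac kp .
$$

This is less than $M$ when $c_1$ is small.

(ii) We have $F^\top F=\sum_a\pi_a\pi_a^\top$. Conditionally on the past, a draw for chain $j$ at query $i$ satisfies

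$$
\mathbb E\,\pi_a\pi_a^\top\preceq\tfrac2KP_iD_jP_i,\qquad\|\pi_a\|^2\le\zeta:=8p/K .
$$

For a dyadic interval $J$ of length less than $2^h$, let $P_J$ project onto $\operatorname{span}\{v_l:l\in J,\ l\le k\}$. Each $P_i$ is a sum of at most $h$ such projectors, so

$$
\|D_jP_if\|^2\le h\sum_J\|D_jP_Jf\|^2 .
$$

Each chain makes at most $p$ draws, and $\sum_J\|P_Jf\|^2\le h\|f\|^2$. On every outcome, the conditional expectations therefore sum to a matrix of norm at most $2ph^2/K=2\Delta$.

We use the matrix Freedman inequality (Tropp, 2011). Consider a symmetric $N\times N$ matrix martingale, started at zero, whose increments have largest eigenvalue at most $\zeta$ and whose predictable quadratic variation has norm at most $\sigma^2$. Its largest eigenvalue reaches $t$ with probability at most $N\exp\big(-t^2/(2\sigma^2+2\zeta t/3)\big)$.

Apply this to the centered matrices $\pi_a\pi_a^\top$, with $\sigma^2=2\zeta\Delta$ and $t=2\Delta$. We obtain

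$$
\mathbb P(\|F\|^2>4\Delta)\le N\mathrm e^{-3h^2/32}<1 .
$$

Fix an outcome with $\|F\|^2\le4\Delta$. Then $\|T\|\le2$, and Lemma 4.1(ii) gives

$$
\|Q_0v_i-T^\top B^\top w_i\|\le4\sqrt{(h+1)M}\,\xi .
$$

Extend the queries to an orthonormal basis $v_1,\dots,v_N$. Define a symmetric $Q$ by $\langle v_l,Qv_i\rangle=\langle v_l,b_i\rangle$ for $i\le k$ and $l\ge i$. When both indices exceed $k$, use the entry of $Q_0+\delta I$. The last sum in step D ensures that $Qv_i=b_i$. Moreover,

$$
\|Q-Q_0-\delta I\|_F\le4\sqrt{2k(h+1)M}\,\delta^4\le\delta
$$

for small $\delta$, since $M\le\delta^{-2}$ and $k\le\delta^{-7/3}$. This proves (5). ∎

### 5.2 Proof of the deterministic lower bound

We use the parameters of Section 4.2.

**The batch.** Let $\phi_0\in\mathbb R^{(N+k)\times N}$ be the unknown part of the operator. Write $\rho_j$ for the root of block $j$, and $\sigma_j(f)=\sum_{a\in I_j}f_a$. Set

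$$
\phi f=\Big(\phi_0f,\ (f_{\rho_i})_{i\le M},\ \big(K^{-1/2}\sigma_i(f)\big)_{i\le M}\Big),
$$

$$
x_j=\big(0,\ p^{-1}\mathbf 1_j,\ (1+K^{-1/2})\mathbf 1_j\big),\qquad\epsilon_j^2=1+19\Delta .
$$

Fix a deterministic method that uses at most $k-M$ products.

**Reduction to the Gram matrix.** We simulate the method using products with a matrix $Q\succeq0$. Maintain $\phi_0$ on the span $V$ of the forward queries, with $\langle\phi_0v,\phi_0v'\rangle=v^\top Qv'$ on $V$.

For an adjoint query $w$, write its projection onto $\phi_0V$ as $\phi_0v$ with $v\in V$. Answer with the known vector $Qv$.

For a forward query $v\notin V$, request $Qv$. The required inner products determine the component of $\phi_0v$ in $\phi_0V$. To obtain the required norm, add a multiple of a unit vector orthogonal to $\phi_0V$ and to all earlier adjoint queries. This is possible because $Q\succeq0$ and there are $N+k$ rows.

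At the end, extend $\phi_0$ to $\mathbb R^N$ in the same way. Then $\phi_0^\top\phi_0=Q$. For each adjoint query, $w-\phi_0v$ is orthogonal to the whole range of $\phi_0$, so every answer was correct.

Append the $M$ outputs to the queries, orthonormalize, and pad to exactly $k$ queries. On answers inconsistent with every $Q\succeq0$, continue by any fixed rule. Proposition 4.2 now supplies a matrix $Q\succeq0$, and hence an operator $\phi_0$. On this operator, all outputs of the method lie in the range of $P_k$.

**Admissibility.** For any $j$, put the value $1/p$ on each vertex of chain $j$. Put the remaining mass on the spare of $I_j$, to obtain $f^\circ\ge0$ with $\|f^\circ\|_1=1$.

The map $T+F$ is restriction to the vertices, so $B(T+F)f^\circ=0$. By (4) and (5),

$$
\|x_j-\phi f^\circ\|^2=1+(f^\circ)^\top Qf^\circ\le1+4\|F\|^2+2\delta\le1+18\Delta .
$$

Every problem is therefore strictly feasible with $c_j^*\le1$. Also $\|\phi\|\le5$ and $\epsilon_j<\|x_j\|\le5$. Dividing $\phi$, $x_j$ and $\epsilon_j$ by $5$ gives an admissible batch.

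**Failure of one output.** Choose a chain $j$ that finishes at query $k$. Suppose its output $f$ is a $\delta$-solution of the unscaled problem, and let $\omega=\sum_{a\notin I_j}|f_a|$. Then $\|f\|\le2$ and $\sigma_j(f)\le1+\delta-\omega$. Hence

$$
\Big(1+\frac{1-\sigma_j(f)}{\sqrt K}\Big)^2\ge1+\frac{2(\omega-\delta)}{\sqrt K}.
$$

The residual condition and $Q\succeq Q_0$ now give

$$
\frac{2\omega}{\sqrt K}+\Big(f_{\rho_j}-\frac1p\Big)^2+\|WBTf\|^2\le22\Delta .
$$

In particular, $\omega\le11/(300p)$ by (4).

Let $y=B(T+F)f$ be the vector of differences of $f$ along the edges. Then $\|Wy\|\le(\sqrt{22}+8)\sqrt\Delta$. The entries of $y$ outside chain $j$ have $\ell_1$ norm at most $2\omega$.

The last vertex $a$ of chain $j$ was chosen at query $k$, and $P_kf=f$. Thus $f_a=(Ff)_a$, which gives $|f_a|\le4\sqrt\Delta$. By telescoping,

$$
\sum_{e\in\text{chain }j}y_e=f_{\rho_j}-f_a\ge\frac1p-(\sqrt{22}+4)\sqrt\Delta .
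$$

Consider $\alpha=\sum_{e\in\text{chain }j}W\mathbf 1_e/W_{ee}$. Its summands belong to different groups, so they have disjoint supports. By Lemma 4.1(i), $\alpha$ equals one on the edges of chain $j$, and

$$
W\alpha=\alpha,\qquad\|\alpha\|_\infty\le10,\qquad\|\alpha\|^2\le10p .
$$

The telescoping sum is therefore at most $\langle\alpha,Wy\rangle+20\omega$. Using (4),

$$
\frac1p\le(\sqrt{22}+4)\sqrt\Delta+\sqrt{10p\Delta}\,(\sqrt{22}+8)+20\omega\le\frac{9+41+220}{300p}<\frac1p ,
$$

a contradiction.

A $(\delta/25)$-solution of a scaled problem is a $\delta$-solution of the unscaled one. Accuracy $\delta/25$ thus requires more than $k-M\ge k/2$ products, and $k$ has order $M\delta^{-1/3}h^{-8/3}$. Renaming $\delta$ proves the lower bound in Theorem 2.3. ∎

### 5.3 Proofs of the upper bounds

**Proof of Theorem 2.4(i).** The matrix deviation inequality (Liaw et al., 2017) states that, for a bounded set $Z\subset\mathbb R^n$ and a standard Gaussian vector $g$,

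$$
\mathbb E\sup_{z\in Z}\big|\|Gz\|-\sqrt s\|z\|\big|\le C_0\,\mathbb E\sup_{z\in Z}|\langle g,z\rangle| . \tag{6}
$$

Take $Z=\{\phi v:\tfrac12\|\phi v\|+\gamma\|v\|_1\le1\}$. The expectation on the right is at most $\gamma^{-1}\mathbb E\|\phi^\top g\|_\infty\le\gamma^{-1}\sqrt{2\ln(3N)}$. By Markov's inequality and homogeneity, with probability at least $9/10$,

$$
\big|\|Hv\|-\|\phi v\|\big|\le\tfrac12\|\phi v\|+\gamma\|v\|_1\qquad\text{for all }v. \tag{7}
$$

Estimates of this form go back to Raskutti, Wainwright and Yu (2010). Assume (7) from now on.

Put $\|v\|_H^2=\|Hv\|^2+\gamma^2\|v\|_1^2$. By (7), $\|\phi v\|^2\le8\|v\|_H^2$, so $q$ is $16$-smooth in this norm.

The function $\|\cdot\|_\varrho^2/(2(\varrho-1))$ is $1$-strongly convex in $\ell_\varrho$, and $\|v\|_1\le\mathrm e\|v\|_\varrho$. Hence $d$ is $1$-strongly convex in $\|\cdot\|_H$.

For a $\Lambda$-smooth objective and a $1$-strongly convex prox-function with minimum zero, Nesterov (2005, Theorem 2) gives error at most $4\Lambda d(\bar f)/t^2$ after $t$ gradients. Here $\bar f$ is a constrained minimizer.

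Let $\theta=q(f_0)-q(\bar f)$. Optimality of $\bar f$ gives $\|\phi(f_0-\bar f)\|^2\le\theta$, and we have $\|f_0-\bar f\|_1\le2$. By (7), $d(\bar f)\le\frac94\theta+20\beta$. A run of length $t$ therefore leaves error at most

$$
(144\theta+1280\beta)/t^2 .
$$

For $t=17$ this is at most $\theta/2+5\beta$. Initially $\theta\le1$, so the short runs leave error at most $\delta+10\beta$. The last run reduces it to at most $\delta/3$.

Let $\psi(\tau)=\min_{\|f\|_1\le\tau}q(f)$. This function is convex and nonincreasing, and $\psi(\tau)\ge\psi(0)-2\tau$. It is therefore $2$-Lipschitz.

The bisection keeps $\psi>\epsilon^2+2\delta/3$ at the left endpoint and $\psi\le\epsilon^2+\delta/3$ at the right endpoint. The interval always has length at least $\delta/6$, so the search stops after $O(\log(1/\delta))$ steps. When it stops, $\psi(\tau)\ge q(f)-\delta/3>\epsilon^2$. Thus $\|f\|_1\le\tau<c^*$, and $f$ is a $\delta$-solution.

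Each gradient costs two products. The total number is at most

$$
s+CM\log(1/\delta)\Big(\log(1/\delta)+\frac{\log(3N)}{\sqrt{s\delta}}\Big).
$$

This gives the claim, because $M\le M^{2/3}\delta^{-1/3}$. ∎

**Proof of the upper bound in Theorem 2.3.** Ouyang (2026, Theorem 3.5) considers a convex quadratic on the unit $\ell_1$ ball, with known linear term and Hessian at most $\Lambda I$. His deterministic method reaches error $27\Lambda/((t+1)^2(t-2))$ with $t\ge5$ Hessian products. After rescaling to radius $\tau$, use it in place of step 2 of Algorithm 1, and omit the sketch. ∎

### 5.4 Proofs of the randomized lower bounds

Both bounds rest on the next lemma. As in Braverman et al. (2020), we use the fact that the unobserved part of a Gaussian matrix remains Gaussian. To handle all right-hand sides together, we track the volume spanned by their residuals.

**Lemma 5.1.** *Let $k\ge M$, $n=100k$ and $m=n+20M$. Let $A\in\mathbb R^{n\times m}$ have independent standard Gaussian entries.*

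*(i) With probability at least $0.99$, $\|A\|\le3\sqrt n$ and $\|A^\dagger\mathbf 1_j\|^2\le1/M$ for all $j\le M$.*

*(ii) If a method uses $k$ products with $A$ or $A^\top$ and returns $y_1,\dots,y_M$, then with probability at least $0.8$,*

$$
\max_j\|\mathbf 1_j-Ay_j\|^2\ge\frac M{900k}.
$$

**Proof.** (i) The norm bound follows from the standard estimate $\mathbb P(\|A\|>\sqrt n+\sqrt m+t)\le\mathrm e^{-t^2/2}$.

The number $\|A^\dagger\mathbf 1_j\|^{-2}$ is the squared distance of row $j$ from the span of the other rows. It has distribution $\chi^2_{20M+1}$, and so is below $M$ with probability at most $\mathrm e^{M/2}2^{-10M}$. A union bound finishes this part.

(ii) Fix the method's random seed, and treat its outputs as further forward queries. There are then $t=k+M\le2k$ rounds.

We build $i$-dimensional subspaces $Z_i\subset\mathbb R^n$ and $V_i\subset\mathbb R^m$ that contain the adjoint and forward queries made so far. Write $P_Z$ for the projector onto a subspace $Z$, and set $A_i=P_{Z_i^\perp}AP_{V_i^\perp}$. After round $i$, the matrix $A-A_i$ has been revealed, and it determines all the answers. Conditionally on what has been revealed, $A_i$ is a standard Gaussian map from $V_i^\perp$ to $Z_i^\perp$.

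Each round adjoins unit vectors $z\perp Z_{i-1}$ and $v\perp V_{i-1}$, as follows.

- *Adjoint round.* Choose $z$ so that $Z_i$ contains the query. Reveal $A_{i-1}^\top z=\chi v$, and then $A_{i-1}v=\chi z+g$. Here $\chi^2\sim\chi^2_{m-i+1}$, and $g$ is an independent standard Gaussian vector in $Z_i^\perp$. Put $J_i=I-(z+g/\chi)z^\top$.
- *Forward round.* Choose $v$ so that $V_i$ contains the query. Reveal $A_{i-1}v=\chi z$, and then $A_{i-1}^\top z$. Here $z$ is uniform on the unit sphere of $Z_{i-1}^\perp$. Put $J_i=I-zz^\top$.

In both cases $J_iA_{i-1}=A_i$. The product $\Pi_i=J_i\cdots J_1$ has range $Z_i^\perp$, fixes that space, and satisfies $\Pi_iA=A_i$. In particular, $\Pi_tAy_j=0$ for every $j$.

*Size of $\Pi_t$.* Let $w\in Z_{i-1}^\perp$ be determined by the past, and put $a=\langle z,w\rangle$. In an adjoint round,

$$
\mathbb E\|J_iw\|^2=\|w\|^2-a^2+a^2\frac{n-i}{m-i-1}\le\|w\|^2 .
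$$

In a forward round, $J_i$ is a contraction. Thus $\mathbb E\|\Pi_t\|_F^2\le n$. Since $\Pi_t$ fixes $Z_t^\perp$,

$$
\mathbb E\|\Pi_tP_{Z_t}\|_F^2\le t\le2k. \tag{8}
$$

*Volume of the residuals.* Let $E=[\mathbf 1_1,\dots,\mathbf 1_M]$ and $\Gamma_i=\det(E^\top\Pi_i^\top\Pi_iE)$, so that $\Gamma_0=1$.

In an adjoint round, multiply $\Pi_{i-1}E$ on the right by an orthogonal matrix so that only its first column has a component along $z$. The other columns are then fixed by $J_i$. Comparing the distances of the first column from their span gives

$$
\Gamma_i/\Gamma_{i-1}=\|r-ag'/\chi\|^2,\qquad\|r\|^2+a^2=1 .
$$

Here $r$ and $a$ are determined by the past, and $g'$ is standard Gaussian in dimension $d=n-i-M+1$.

A noncentral chi-square variable with $d>4$ degrees of freedom and noncentrality $\lambda$ has inverse mean $\mathbb E(d-2+2X)^{-1}$, where $X$ is Poisson with mean $\lambda/2$. This inverse mean is at most $(d-4+\lambda)^{-1}$, because

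$$
\mathbb E\frac{d-4+\lambda}{d-2+2X}=\mathbb E\frac{d-4}{d-2+2X}+\mathbb E\frac{2X}{d-4+2X}\le1 .
$$

Apply this bound given $\chi$, and then use the convexity of $x\mapsto1/x$. Conditionally on the past,

$$
\mathbb E\frac{\Gamma_{i-1}}{\Gamma_i}\le\mathbb E\Big(\|r\|^2+\frac{a^2\chi^2}{d-4}\Big)\le\frac{m-i+1}{d-4}\le1+\frac M{2k}.
$$

In a forward round, $\Gamma_i/\Gamma_{i-1}$ is the squared distance of $z$ from the range of $\Pi_{i-1}E$. It has distribution $\mathrm{Beta}(d/2,M/2)$, with inverse mean $1+M/(d-2)\le1+M/(2k)$. Multiplying over the rounds gives

$$
\mathbb E\,\Gamma_t^{-1}\le\mathrm e^M. \tag{9}
$$

*Conclusion.* By (8), (9) and Markov's inequality, with probability at least $0.8$ we have both $\|\Pi_tP_{Z_t}\|_F^2\le20k$ and $\Gamma_t^{1/M}\ge1/(10\mathrm e)$.

Let $D=E-A[y_1,\dots,y_M]$. Then $\Pi_tE=\Pi_tD=P_{Z_t^\perp}D+\Pi_tP_{Z_t}D$. The arithmetic–geometric mean inequality for singular values gives

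$$
\frac M{\sqrt{10\mathrm e}}\le\|\Pi_tE\|_*\le\big(\sqrt M+\sqrt{20k}\big)\|D\|_F .
$$

Hence $\|D\|_F^2\ge M^2/(900k)$, and some column satisfies the claim. ∎

**Proof of Theorem 2.4(ii).** Problems may be repeated within a batch. We may therefore replace $M$ by $\min\{M,\lfloor10^{-9}/\delta\rfloor\}$, which changes it by at most a constant factor. Then $k=\lfloor10^{-3}(M^2/\delta)^{1/3}\rfloor\ge M$. With $A$ as in Lemma 5.1, set

$$
\phi=\frac A{3\sqrt n},\qquad x_j=b\mathbf 1_j,\qquad b^2=\frac M{9nm},\qquad\epsilon_j^2=\delta .
$$

On the event in part (i), $\phi^\dagger x_j$ has zero residual and $\ell_1$ norm at most one. Also $\delta<b^2\le1$, so the batch is admissible.

By part (ii), with probability at least $0.8$ some output has squared residual at least

$$
\frac{b^2M}{900k}\ge\frac{10^{-8}M^2}{k^3}\ge10\delta>\epsilon_j^2+\delta .
$$

A method that succeeded with probability $1/2$ on every admissible batch would succeed here with probability at least $0.495$. It must therefore use more than $k$ products. ∎

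**Proof of Theorem 2.6.** Let $k=\lfloor M/(600\sqrt\delta)\rfloor\ge M$, and take $A$ as in Lemma 5.1. Kashin's theorem (see Lyubarskii and Vershynin, 2010) provides a matrix $\Theta\in\mathbb R^{m\times2m}$ with $\|\Theta\|\le C/\sqrt m$ such that $\Theta[-1,1]^{2m}$ contains the Euclidean unit ball.

For $f=(f',f'')\in\mathbb R^{2m}\times\mathbb R^m$, set

$$
\phi f=\Big(\frac1m\sum_af''_a,\ \frac{A\Theta f'}{\sqrt n}\Big),\qquad x_j=(2,\,b\mathbf 1_j),\qquad b^2=\frac Mn,\qquad\epsilon_j=1 .
$$

On the event in Lemma 5.1(i), we have $\|\phi\|\le C/\sqrt N$, and some $f'$ in the unit cube satisfies $\Theta f'=\sqrt MA^\dagger\mathbf 1_j$. Hence each problem is strictly feasible, $c_j^*=1$, and $\phi f_j^*=(1,b\mathbf 1_j)$. It follows that $e(f_j^*)=b^2/(1+b^2)\le1/100$.

For a $\delta$-solution, the first entry of the residual is at least $1-\delta$. The remaining entries therefore have squared norm at most $3\delta$. By Lemma 5.1(ii), with probability at least $0.8$ that squared norm is at least $b^2M/(900k)\ge4\delta$ for some $j$. The conclusion follows as in the preceding proof. ∎
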